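\documentclass[12pt]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\vp}{{\mathbf p}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{{\mathcal G}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Universality of the Sharp Rate of Convergence for Finite $M^X_t/M^X_t/1$ Queueing Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study batch queues of finite capacity whose state-independent intensities are linear combinations of finitely many arbitrary non-negative functions $c_0(t),\dots,c_m(t)$. The sharp rate of convergence is the best exponent $\beta$ in a bound $M\exp(-\beta\int_0^t c_0)$ valid for all choices of these functions. We prove that the sharp rates, viewed as functions of parameters that range over a cube and enter the intensities affinely, are exactly the non-negative upper semicontinuous functions. The sets of parameters for which $\int_0^\infty c_0=\infty$ guarantees weak ergodicity are exactly the $F_\sigma$ sets. For one fixed family of queues, no algorithm can decide this property or approximate the rate. For general finite chains the same holds with three functions of time, while for two functions there is a finite criterion.

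\bigskip

{\bf Keywords:} inhomogeneous Markov chains, batch queues, weak ergodicity, rate of convergence, two-sided bounds, probabilistic automata, undecidability

\section{Introduction}

This paper determines which guaranteed rates of convergence, and which conditions of weak ergodicity, can occur for nonstationary Markovian queues with batch arrivals, batch service and finite capacity.

Let $X(t)$ be a continuous-time Markov chain on $\{0,1,\dots,S\}$, $1\le S<\infty$, with a locally integrable intensity matrix $Q(t)=(q_{ij}(t))$ and transition matrices $P(s,t)$. Distributions are written as rows, so the forward Kolmogorov system is
\begin{equation}
\frac{d}{dt}\vp(t)=\vp(t)Q(t). \label{kolm}
\end{equation}
We write $\|\cdot\|$ for the $l_1$-norm and $\delta_x$ for the unit mass at $x$. The chain is {\it weakly ergodic} if $\|\vp^*(t)-\vp^{**}(t)\|\to0$ for every two probability solutions of (\ref{kolm}). The norm of a stochastic matrix $P$ on the space of vectors with zero sum is
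$$
\tau(P)=\tfrac12\max_{x,x'}\|(\delta_x-\delta_{x'})P\|.
$$

We say that an intensity matrix is of {\it queueing type} if
\begin{equation}
q_{i,i+k}=a_k\quad(1\le k\le S-i),\qquad q_{i,i-k}=b_k\quad(1\le k\le i). \label{type}
\end{equation}
Thus a batch of $k$ customers arrives with intensity $a_k$ when there is room for it, and is served with intensity $b_k$ when it is present. With time-dependent $a_k$ and $b_k$ this is the $M^X_t/M^X_t/1/S$ queue. It is the finite version, as defined in \cite{three}, of class (iv) of Zeifman, Satin and Sipin \cite{ZSS}.

Usually the intensities are built from a few functions of time, such as $\lambda(t)$ and $\mu(t)$, and one wants a bound that holds whatever these functions are. Accordingly, a {\it model} is a list of constant intensity matrices $Q_0,\dots,Q_m$, and we put
\begin{equation}
Q(t)=c_0(t)Q_0+c_1(t)Q_1+\dots+c_m(t)Q_m. \label{model}
\end{equation}
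The {\it schedule} $(c_0,\dots,c_m)$ consists of arbitrary non-negative locally integrable functions. A change of time makes all of them bounded by 1; what matters is that their ratios are unrestricted. In a {\it queueing model} all $Q_j$ are of queueing type. We call a model {\it robustly ergodic} if $X(t)$ is weakly ergodic for every schedule with $\int_0^\infty c_0=\infty$.

Let $\rho(T)$ be the supremum of $\tau(P(0,t))$ over all schedules and all $t$ with $\int_0^tc_0=T$. This function is submultiplicative, and $\tau(e^{TQ_0})\le\rho(T)\le1$. So the {\it sharp rate}
$$
\beta^*=-\lim_{T\to\infty}T^{-1}\ln\rho(T)
$$
exists and is finite. It is the supremum of those $\beta$ for which
\begin{equation}
\|\vp^*(t)-\vp^{**}(t)\|\le Me^{-\beta\int_0^tc_0(s)\,ds}\,\|\vp^*(0)-\vp^{**}(0)\| \label{bound}
\end{equation}
holds with $M$ independent of the schedule.

Bounds in terms of integrated intensities are usually obtained from the logarithmic norm, see \cite{amcs18,three}. This works well when the matrix $B^*(t)$ governing the tail sums of $\vp^*-\vp^{**}$ is essentially non-negative, for instance when $a_k$ and $b_k$ do not increase in $k$. For the remaining models, Lyapunov functions and differential inequalities with sign-dependent weights were proposed in \cite{three,ZSS}. The latter approach is suggested there as the most general one. This raises two questions. What can the true rate and the true ergodicity condition be without essential non-negativity? Can some method always find them?

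We answer both questions for finite capacity. The rate $\beta^*$ is upper semicontinuous in the parameters of a queueing model, and there is no other restriction on it (Theorem~\ref{main}). The condition for robust ergodicity can describe any $F_\sigma$ set (Corollary~\ref{regions}), and no correct method with finite checkable certificates covers all models (Corollary~\ref{undec}). For example, there is a queueing model that is robustly ergodic precisely when its parameter is rational. If (\ref{type}) is dropped, three functions of time suffice for all this (Theorem~\ref{threefun}), and two do not (Remark~\ref{two}).

The closest earlier results belong to automata theory and control. In discrete time one can decide whether all infinite products from a finite set of stochastic matrices are weakly ergodic \cite{Wolfowitz,Paz}. In contrast, the value of a probabilistic automaton cannot be approximated \cite{CL}, and one cannot decide whether it equals 1 \cite{GO}; see \cite{CSV} for the degree of this problem. Boundedness of switched linear systems is undecidable in discrete time \cite{BT} and in continuous time \cite{switched}. For those systems, however, the growth exponent is continuous in the data and can be approximated. Stability of constrained random walks and queueing systems with many counters is undecidable \cite{Gamarnik}.

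These constructions use general matrices or unbounded counters. The main new step here is an exact realization of an arbitrary automaton, under arbitrary schedules, by one finite queue with state-independent intensities. We combine it with a parametric construction of automata, which turns undecidability into a complete description of the possible rates.

\section{General properties of the sharp rate}

In this section the model is arbitrary. Let $\mathcal P$ be the set of matrices $P(0,t)$ with $\int_0^tc_0=1$, restricted to vectors with zero sum. Products of $k$ of them are exactly the restricted transition matrices with $\int_0^tc_0=k$. The Berger--Wang theorem \cite{BW} states that, for a bounded set $\mathcal P$ of matrices,
$$
\lim_{k\to\infty}\sup_{P_i\in\mathcal P}\|P_1\cdots P_k\|^{1/k}
=\sup_k\sup_{P_i\in\mathcal P}r(P_1\cdots P_k)^{1/k},
$$
where $r$ is the spectral radius. The left side is $e^{-\beta^*}$. For a fixed schedule, each term on the right is continuous in $Q_0,\dots,Q_m$. Therefore $\beta^*$ is upper semicontinuous.

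Let $\G$ be the closure of the set of transition matrices of schedules with $c_0\equiv0$. It is a compact semigroup. Take $L$ larger than all exit intensities of $Q_0$. Then $K=I+Q_0/L$ is stochastic and has a positive diagonal. Writing $c_0Q_0=Lc_0(K-I)$ and iterating the variation of constants formula, we get
\begin{equation}
P(0,t)=\E\,[G_0KG_1\cdots KG_\nu]. \label{pois}
\end{equation}
Here $\nu$ is the number of points in $[0,t]$ of a Poisson process with intensity $Lc_0$. The $G_i\in\G$ are the transition matrices of $\sum_{j\ge1}c_jQ_j$ over the intervals cut out by these points.

A non-empty set of states is {\it closed} for a stochastic matrix if it cannot be left in one step. Consider the condition
\begin{equation}
\mbox{no matrix } KG,\ G\in\G,\mbox{ has two disjoint closed sets}. \label{crit}
\end{equation}

Assume (\ref{crit}), put $k=3^{S+1}$, and suppose that $\tau(KG_1\cdots KG_k)=1$ for some $G_i\in\G$. Then two rows of this product have disjoint supports, and so do the same rows of all its initial subproducts. Some pair of supports occurs twice, say after $i$ and after $j>i$ factors. These two sets are closed for $KG_{i+1}\cdots KG_j$. Since $K$ has a positive diagonal, they are closed for $KG_{i+1}G_{i+2}\cdots G_j$, contrary to (\ref{crit}). By compactness, all products of $k$ factors have $\tau\le\sigma$ for some $\sigma\in(0,1)$. Now (\ref{pois}) gives $\rho(T)\le\E\,\sigma^{\lfloor\nu/k\rfloor}$, so $\beta^*>0$. This in turn implies robust ergodicity.

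Conversely, let disjoint sets $C$ and $C'$ be closed for $KG$. Then they are closed for $G$ too. Since $Q_0G=L(KG-G)$, the matrix $e^{Q_0/i}G$ leaves each of them with probability $O(i^{-2})$. This remains true if $G$ is replaced by a genuine transition matrix with $c_0\equiv0$ within distance $i^{-2}$. Concatenate the corresponding schedules for $i=i_0,i_0+1,\dots$. Then $\int_0^\infty c_0=\sum1/i=\infty$. For large $i_0$, a chain started in $C$ or $C'$ is in the same set at the end of every stage with probability at least $3/4$. So it is not weakly ergodic. We have proved the following.

\begin{lemma}\label{general}
For finite models, $\beta^*$ is an upper semicontinuous function of $Q_0,\dots,Q_m$. Robust ergodicity, the inequality $\beta^*>0$ and condition (\ref{crit}) are equivalent.
\end{lemma}

In two cases condition (\ref{crit}) is easy to settle.

\begin{remark}\label{two}\rm
Let $m=1$. Then $\G$ consists of the matrices $e^{sQ_1}$, $s\ge0$, and their limit $\Pi$. A set closed for $Ke^{sQ_1}$ is closed for $K$. Hence a model with two functions of time is robustly ergodic if and only if neither $K$ nor $K\Pi$ has two disjoint closed sets. This depends only on which intensities are positive.
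\end{remark}

\begin{remark}\rm
A queueing model is robustly ergodic if $a_1+b_1>0$ in $Q_0$, while $a_k$ and $b_k$ are non-increasing in $k$ in each of $Q_1,\dots,Q_m$. Indeed, for the latter matrices $B^*$ is essentially non-negative \cite[Section 2.4]{three}. Its $j$th column sum is the difference of the mean drifts at $j$ and $j-1$, namely $-jb_j-(S-j+1)a_{S-j+1}\le0$. So no $G\in\G$ increases the $l_1$-norm of the tail sums, which is the Kantorovich distance. If (\ref{crit}) failed, we could take a nearest pair of points in the two closed sets. With positive probability $K$ brings them closer, and $G$ would have to increase their distance again.
\end{remark}

\section{Explicit form of the intensities}

A {\it probabilistic automaton} consists of stochastic $n\times n$ matrices $M_\ell$, $n\ge2$, indexed by letters $\ell=1,\dots,A$. We require state $n$ to be absorbing for all letters. For a word $w=\ell_1\cdots\ell_k$ put $M_w=M_{\ell_1}\cdots M_{\ell_k}$. The {\it value} of the automaton is
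$$
\val=\sup_wM_w(1,n).
$$

We now attach a queueing model to a given automaton. The parity of $X(t)$ will hold the memory of the initial condition, and $\lfloor X(t)/2\rfloor$ will hold the state of the automaton. Put
$$
W=nA+2,\qquad H=2W(n+1),\qquad Z=(A+3)H,\qquad N=2Z,
$$
$$
S=2N+1,\qquad \kappa=\frac1{2S},\qquad h_s=2Ws\quad(1\le s\le n).
$$
The {\it cell} $y\in\{0,\dots,N\}$ is the pair of states $2y$, $2y+1$, and $e_y=\delta_{2y+1}-\delta_{2y}$. A batch of $k$ pairs, that is, of $2k$ customers, is feasible in both states of a cell or in neither. It shifts the cell by $k$ and preserves parity. We name five zones of cells:
$$
\begin{array}{ccccc}
\mbox{tags}&\mbox{buffer}&\mbox{store}&\mbox{dump}&\mbox{slots}\\
{[0,W)}&{[H,2H)}&{[Z,Z+H)}&{[Z+H,Z+3H)}&{[Z+3H,N]}.
\end{array}
$$

Each tag $r$ has a slot $t_r$ and a distribution $\pi_r$ on $\{1,\dots,n\}$. Let $t_0=N$, $\pi_0(n)=1$ and $t_1=N-1$, $\pi_1(1)=1$. Number the pairs $(\ell,s)$ by the remaining tags $r=r(\ell,s)\in\{2,\dots,W-1\}$, and put
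$$
t_r=Z+(\ell+2)H+h_s,\qquad \pi_r=M_\ell(s,\cdot).
$$

The matrix $Q_0$ is given by
\begin{equation}
a_2=a_3=\dots=a_S=1,\qquad b_2=1. \label{q0}
\end{equation}
Here and below, intensities that are not mentioned are zero. This matrix is irreducible.

Every other matrix of the model is called a {\it stream}, and contains only arrivals or only services. It has a {\it main batch} of total intensity 1 and may have a {\it guard}:
\begin{itemize}
\item the guard {\it above} $y_0$ is $b_{2y_0+2}=b_{2y_0+3}=1$, and it guards the cells $y>y_0$;
\item the guard {\it below} $y_0$ is $a_{S-2y_0+1}=a_{S-2y_0+2}=1$, and it guards the cells $y<y_0$.
\end{itemize}
The guards above $N$ and below $0$ are void. A guard does not act on unguarded cells. In a guarded cell, it lets both states jump to one common state with intensity 1.

The streams are as follows.
\begin{center}
\begin{tabular}{llll}
stream & kind & main batch, in pairs & guard\\ \hline
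$F$ & service & $Z-H$ & above $Z+H-1$\\
$R_\ell$, $1\le\ell\le A$ & arrival & $Z+(\ell+1)H$ & below $H$\\
$D_r$, $0\le r<W$ & service & $t_r-r$ & above $t_r$\\
$U_r$, $0\le r<W$ & arrival & $Z+h_s-r$, $s\sim\pi_r$ & below $r$\\
$E_s$, $1\le s\le n$ & service & $Z+h_s$ & above $Z+h_s$\\
$V$ & arrival & $N$ & none
\end{tabular}
\end{center}
There is one modification. For $s<n$ the main batch of $E_s$ contains one extra customer with probability $\kappa$. That is, $b_{2y}=1-\kappa$ and $b_{2y+1}=\kappa$ for $y=Z+h_s$.

We write $Q_J$ and $c_J$ for the matrix and the coefficient of stream $J$. All exit intensities of $Q_J$ are at most 3. The table gives three facts that will be used repeatedly:
\begin{itemize}
\item no arrival stream acts on the cells $y\ge Z$;
\item no service stream acts on the cells $y<2H$;
\item the main batches of all $R_\ell$ and $U_r$ are feasible in the cells $y<2H$.
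\end{itemize}

\section{Two-sided bounds on the rate of convergence}

We show that the sharp rate of this model equals $\gamma=\kappa(1-\val)$.

\medskip

{\it The lower bound for $\rho$.} To {\it run} a stream $J$ means to apply the matrix $\lim_{t\to\infty}e^{tQ_J}\in\G$. From an unguarded cell in which its main batch is feasible, this produces exactly one jump, because the stream does not act on the destination. In the sequences below no occupied cell is ever guarded.

Start in the cells $N-1$ and $N$ and run $D_0,U_0,D_1,U_1$. This takes cell $N$ to $Z+h_n$ and cell $N-1$ to $Z+h_1$.

To read a letter $\ell$, first run $F$ and $R_\ell$. They take $Z+h_s$ to $H+h_s$ and then to $t_{r(\ell,s)}$. Next run $D_{r(\ell,s)}$ and $U_{r(\ell,s)}$ for $s=n,n-1,\dots,1$. Since $r<W$ and the occupied slots are at least $2W$ apart, $D_r$ moves only the cell $t_r$. Altogether $Z+h_s$ goes to $Z+h_{s'}$ with probability $M_\ell(s,s')$, and parity is preserved.

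After reading a word $w$, run $E_n,\dots,E_1$ and then $V$. Running $E_s$ takes $e_{Z+h_s}$ to $e_0$ if $s=n$, and to $(1-\kappa)e_0$ if $s<n$. Running $V$ takes $e_0$ to $e_N$. The product $G_w\in\G$ of all these matrices therefore satisfies
$$
e_NG_w=e_N,\qquad e_{N-1}G_w=(1-\gamma_w)e_N,\qquad \gamma_w=\kappa(1-M_w(1,n)).
$$
By (\ref{q0}) we have $e_NQ_0=e_{N-1}-e_N$, so $e_Ne^{\eps Q_0}G_w=(1-\eps\gamma_w)e_N+O(\eps^2)$. Stochastic matrices do not increase the norm of the errors, and thus
$$
e_N\bigl(e^{TQ_0/k}G_w\bigr)^k\to e^{-\gamma_wT}e_N,\qquad k\to\infty.
$$
The matrices on the left are limits of transition matrices with $\int c_0=T$. Taking the supremum over $w$, we obtain
\begin{equation}
\rho(T)\ge e^{-\gamma T}. \label{lower}
\end{equation}

\medskip

{\it A piecewise-linear norm.} We must now show that nothing is gained by using the streams partially, simultaneously or in a wrong order. Call the pairs of states $\{S-2,S-1\}$ and $\{S-1,S\}$ {\it special}. Put $d(x,x')=1$ for special pairs, and $d(x,x')=1-\kappa$ for all other pairs of distinct states. For $\vy$ with zero sum let
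$$
|\vy|=\min\Bigl\{\sum\alpha_{xx'}d(x,x'):\ \vy=\sum\alpha_{xx'}(\delta_x-\delta_{x'}),\ \alpha_{xx'}\ge0\Bigr\}.
$$
This is a norm, and
\begin{equation}
\tfrac{1-\kappa}2\|\vy\|\le|\vy|\le\tfrac12\|\vy\|,\qquad |e_y|\le1-\kappa\quad(y\ne N). \label{norm}
\end{equation}
The key estimate is
\begin{equation}
|e_{N-1}G|\le1-\gamma\quad\mbox{for all }G\in\G. \label{key}
\end{equation}
By continuity it suffices to prove it for $G=P(0,t)$ and a schedule with $c_0\equiv0$.

\medskip

{\it An auxiliary process.} Give each stream $J$ a main Poisson clock of intensity $c_J$ and an extra clock of intensity $2c_J$, all independent. Define a process $Y$ on the cells, with $Y(0)=N-1$. When $Y=y$, the clocks of $J$ act as follows.
\begin{enumerate}
\item[(a)] If $J$ guards $y$, either clock stops $Y$, with the {\it mark} $e_y(I+Q_J/3)$.
\item[(b)] If $J=E_s$, $s<n$, and $y=Z+h_s$, the main clock stops $Y$, with the mark $e_y(I+Q_J)$.
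\item[(c)] Otherwise the main clock draws a main batch of $J$, independently of everything else, and moves $Y$ by this batch if it is feasible.
\end{enumerate}
The extra clock is ignored in (b) and (c). In addition, $Y$ stops on entering $Z+h_n$, with the mark $e_{Z+h_n}$. We call this event {\it success}.

Let $\sigma$ be the smaller of $t$ and the stopping time. Let $\zeta$ be the mark if $Y$ has stopped by time $t$, and $\zeta=e_{Y(t)}$ otherwise. In each of the cases (a)--(c), the clocks of $J$ change the vector $e_y$ at mean rate $c_Je_yQ_J$. Dynkin's formula and the backward equation $\partial_sP(s,t)=-Q(s)P(s,t)$ therefore give
\begin{equation}
e_{N-1}P(0,t)=\E\,[\zeta P(\sigma,t)]. \label{dynkin}
\end{equation}
In case (a) the mark is the difference of two probability vectors that share mass at least $1/3$. In case (b) it is the difference of $(1-\kappa)\delta_1+\kappa\delta_0$ and $(1-\kappa)\delta_0+\kappa\delta_{2y}$, which share mass $\kappa$. In both cases
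\begin{equation}
|\zeta P(\sigma,t)|\le\tfrac12\|\zeta\|\le1-\kappa. \label{mark}
\end{equation}

We next list the possible paths of $Y$. For $0\le\Delta<W$, say that the cells
$$
H+h_s+\Delta,\qquad Z+h_s+\Delta,\qquad t_{r(\ell,s)}+\Delta
$$
have {\it label} $s$ and {\it defect} $\Delta$. They lie in the buffer, the store and the slots, respectively, and none exceeds $N-W-1$. We claim that $Y$ visits only labelled cells, the cell $N-1$, the non-zero tags and the dump. Indeed, apart from being stopped, it has only the following moves from such cells.
\begin{enumerate}
\item From the store, $F$ moves it to the buffer, keeping label and defect.
\item From the buffer, $R_\ell$ moves it to $t_{r(\ell,s)}+\Delta$, keeping label and defect. Every $U_r$ moves it to a cell $Z+H+(h_s+\Delta)+(h_{s'}-r)$. This lies in the dump, since both brackets are in $(0,H)$.
\item From the slot $t_r$, $r\ge1$, the stream $D_r$ moves it to the tag $r$. There are no other moves from the slots. For $F$ and $E_s$ guard them, while $D_r$ is feasible and unguarded only on $[t_r-r,t_r]$, and $[t_r-r,t_r)$ contains none of the listed cells.
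\item From a tag $r\ge1$, a stream $U_{r'}$ with $r'\le r$ moves it to the store, with defect $r-r'$ and a label drawn from $\pi_{r'}$. The other $U_{r'}$ and all $R_\ell$ guard this tag.
\item From the dump there are no moves, since $F$ and $E_s$ guard it and no $D_r$ is feasible there.
\end{enumerate}
In particular, $Y$ never visits $N$. Also, once a positive defect appears, $Y$ never reaches a tag again and cannot succeed.

Now condition on the clocks in $[0,t]$. Call a main ring of $R_\ell$ {\it active} if the last earlier main ring among the streams $F$, $R_1,\dots,R_A$, $U_0,\dots,U_{W-1}$ exists and belongs to $F$. The active rings spell a word $w=\ell_1\cdots\ell_k$, which depends on the clocks only.

As long as $Y$ survives, it passes from the buffer to the slots exactly at the active rings. For it enters the buffer at a main ring of $F$ and leaves at the next main ring of some $R_\ell$ or $U_r$, so every such passage is active. Conversely, suppose that $Y$ survives an active ring. Just after the preceding main ring of $F$ it was in the buffer or at a tag, since $F$ empties the store and guards everything above it. It stayed there until the active ring. At a tag it would then have been stopped, so it was in the buffer.

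Let $\chi_i(s)$ be the conditional probability that $Y$, having made exactly $i$ passages, enters the store with label $s$ and no defect. Then $\chi_0(s)=0$ for $s\ne1$. An entrance with label $s<n$ can be followed by another one without defect only through the tag $r=r(\ell_i,s)$ and a fresh draw of $U_r$. Hence
$$
\chi_i(s')\le\sum_{s<n}\chi_{i-1}(s)M_{\ell_i}(s,s'),\qquad 1\le i\le k.
$$
So $\chi_i(n)$ is at most the probability that the automaton, reading $w$, first reaches $n$ at step $i$. As $n$ is absorbing, the conditional probability of success is at most $M_w(1,n)\le\val$.

On success $|\zeta P(\sigma,t)|\le1$. In all other cases this norm is at most $1-\kappa$, by (\ref{norm}) and (\ref{mark}). Thus (\ref{dynkin}) gives $|e_{N-1}G|\le1-\kappa(1-\val)$, which is (\ref{key}).

\medskip

{\it The upper bound for $\rho$.} The exit intensities of $Q_0$ are at most $S-1$, so we take $L=S$. The diagonal entries of $K$ are then at least $1/S$. Let $G\in\G$ and $x<x'$.

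Suppose that the pair is not special. Then rows $x$ and $x'$ of $K$ share mass $1/S$: at the state $x'$ if $x'-x\ge2$, and at the state $S$ if $x'=x+1\le S-2$. Therefore
$$
|(\delta_x-\delta_{x'})KG|\le1-\frac1S=1-2\kappa\le\Bigl(1-\frac\gamma S\Bigr)d(x,x').
$$

Suppose that the pair is special. The entries $K(S-1,S-3)$, $K(S,S-2)$ and $K(S-2,S-2)$ are at least $1/S$, and $e_{N-1}=\delta_{S-2}-\delta_{S-3}$. Hence $(\delta_x-\delta_{x'})K=\pm e_{N-1}/S+\vz$ with $\|\vz\|\le2(1-1/S)$. By (\ref{key}),
$$
|(\delta_x-\delta_{x'})KG|\le\frac{1-\gamma}S+1-\frac1S=\Bigl(1-\frac\gamma S\Bigr)d(x,x').
$$

It follows that $|\vy KG|\le(1-\gamma/S)|\vy|$ for every $\vy$ with zero sum. In (\ref{pois}) the variable $\nu$ has mean $ST$, so (\ref{norm}) yields
$$
\rho(T)\le(1-\kappa)^{-1}\,\E\,(1-\gamma/S)^\nu\le2e^{-\gamma T}.
$$
Finally, multiply $Q_0$ by $2/\kappa=4S$. This replaces $\gamma$ by $2(1-\val)$ here and in (\ref{lower}), and gives the following result.

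\begin{lemma}\label{queue}
For every probabilistic automaton, the queueing model of Section 3, with $Q_0$ multiplied by $4S$, satisfies
$$
e^{-2(1-\val)T}\le\rho(T)\le2e^{-2(1-\val)T},\qquad T\ge0.
$$
Each of its intensities is an entry of some $M_\ell$ or a rational number determined by $n$ and $A$.
\end{lemma}

\section{Automata with a prescribed value}

A {\it rational ball} is an open Euclidean ball with rational centre and radius. Call $g:[0,1]^d\to[0,1]$ {\it upper semicomputable} if
$$
g(\theta)=\inf\{q_i:\theta\in B_i\}
$$
for a recursively enumerable family of rational balls $B_i$, covering the cube, and rational numbers $q_i\in[0,1]$. Call a matrix {\it admissible} if its entries are affine functions of $\theta$ with rational coefficients, non-negative on the cube.

Given such a $g$, we construct an automaton with admissible matrices and value $1-g(\theta)/2$. Three of the devices used are known: conversion of signed weights into probabilities \cite{Tur}, amplification of a ratio by repetition \cite{GO,bigO}, and restarting of undecided runs \cite{CL,GO}. The averaging in (\ref{phi}) below is what makes the value exact.

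Put $f=g/(2-g)$. This function takes values in $[0,1]$, and is given by the same balls and the numbers $q_i'=q_i/(2-q_i)$.

\medskip

{\it A polynomial.} Let $\mathcal E$ consist of the tuples $(u,v,\mu,z_1,\dots,z_d)$ of non-negative integers, with $v,\mu\ge1$, for which there is an $i$ such that $q_i'\le(u-1)/v$ and $B_i$ contains the open ball with centre $(z_1,\dots,z_d)/\mu$ and radius $1/\mu$. This set is recursively enumerable.

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively enumerable set of tuples is a projection of the set of non-negative integer zeros of an integer polynomial. Let $\Psi(\vx)$ be such a polynomial for $\mathcal E$, where $\vx=(x_1,\dots,x_k)$ begins with $u,v,\mu,z_1,\dots,z_d$. Put
$$
\Phi(\theta,\vx)=1-(v+1)\Bigl[\Psi(\vx)^2+\sum_{j=1}^d(\mu\theta_j-z_j)^2\Bigr].
$$
If the square bracket is at least 1, then $\Phi\le-v$. Otherwise $\Psi=0$ and $\theta$ lies in the corresponding ball, so $f(\theta)v\le u-1$, while $\Phi\le1$. In either case
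\begin{equation}
\Phi(\theta,\vx)\le u-f(\theta)v. \label{poly1}
\end{equation}

On the other hand, for each $\theta$ and each $\eps>0$ there is an $\vx$ with
\begin{equation}
\Phi(\theta,\vx)>0,\qquad v\ge1,\qquad u/v<f(\theta)+\eps. \label{poly2}
\end{equation}
To see this, choose $i,u,v$ with $\theta\in B_i$ and $q_i'\le(u-1)/v<u/v<f(\theta)+\eps$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $\mu$ and integers $z_j\ge0$ with $\sum(\mu\theta_j-z_j)^2<1/(v+1)$. For large $\mu$ the resulting tuple is in $\mathcal E$, and we extend it to a zero of $\Psi$.

\medskip

{\it Two functions of words.} Call a function of words {\it recognizable} if it has the form $\alpha\Lambda_w\eta$. Here the matrices $\Lambda_\ell$ are admissible, and the row $\alpha$ and the column $\eta$ are non-negative and rational. Sums of recognizable functions are recognizable, by taking direct sums. So are products in which the matrices of all factors but one are free of $\theta$, by taking Kronecker products.

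Use the alphabet $\{0,1,\dots,k,\#\}$, and encode $\vx$ by the {\it block} $00\,1^{x_1}\cdots k^{x_k}$. The number of occurrences of a letter is recognizable. A monomial of degree at most 2 in $\theta$ is produced by three states, which collect one factor on each of the two zeros. Since $\Phi$ is at most quadratic in $\theta$, on blocks we have $\Phi=\alpha\Lambda_w\eta$ with admissible matrices, a rational probability vector $\alpha$, and a rational column $\eta$ of arbitrary signs.

Choose a rational $\lambda>0$ such that all $\lambda\Lambda_\ell$ are substochastic on the cube and all $\lambda|\eta_j|\le1$. Complete the $\lambda\Lambda_\ell$, $0\le\ell\le k$, to stochastic matrices $\tilde\Lambda_\ell$ by adding an absorbing state at which $\alpha$ and $\eta$ vanish. Put $\tilde\Lambda_\#=({\mathbf 1}+\lambda\eta)\alpha$, where ${\mathbf 1}$ is the column of ones. All these matrices are admissible.

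Call $w=w_1\#\cdots w_p\#$ {\it proper} if every $w_i$ is a block. Let $\vx^i=(u_i,v_i,\dots)$ be the tuple encoded by $w_i$, and let $\omega_i=\lambda^{|w_i|+1}$, where $|w_i|$ is the length. On proper words, the functions
$$
\mathsf X=\prod_i\bigl(1+\omega_i\Phi(\theta,\vx^i)\bigr),\qquad
\mathsf U=\sum_i\omega_iu_i,\qquad \mathsf V=\sum_i\omega_iv_i
$$
agree with recognizable ones. Indeed, $\mathsf X=\alpha\tilde\Lambda_w{\mathbf 1}$. To get $\mathsf U$ or $\mathsf V$, sum over all choices of one block and of one letter 1 or 2 in it, with weight $\lambda$ for each letter of that block and for its closing $\#$. This needs finitely many states and does not involve $\theta$. Proper words form a regular language, so their indicator is recognizable without $\theta$ as well. Hence
\begin{equation}
\phi^+=\mathsf V\mathsf X,\qquad \phi^-=\mathsf U\mathsf X+\mathsf V, \label{phi}
\end{equation}
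extended by zero to the other words, are recognizable.

We always have $\phi^-\ge f\phi^+$. This is clear if $\mathsf U\ge f\mathsf V$. Otherwise, as the factors of $\mathsf X$ are non-negative, (\ref{poly1}) gives $\mathsf X\le\exp(\mathsf U-f\mathsf V)\le1$. Then $\phi^-\ge\mathsf V\ge\phi^+\ge f\phi^+$.

If a block satisfying (\ref{poly2}) is repeated many times, then $\mathsf X\to\infty$ and $\phi^-/\phi^+\to u/v$. Consequently
\begin{equation}
\inf\{\phi^-(w)/\phi^+(w):\phi^+(w)>0\}=f(\theta). \label{ratio}
\end{equation}

\medskip

{\it The automaton.} Taking a direct sum, write $\phi^\pm=\hat\alpha\hat\Lambda_w\eta^\pm$ with common admissible matrices and a probability vector $\hat\alpha$. Choose a rational $\lambda'>0$ such that all $\lambda'\hat\Lambda_\ell$ are substochastic and $\lambda'(\eta^++\eta^-)\le{\mathbf 1}$. Add an initial state {\it idle}, absorbing states {\it win} and {\it lose}, and a new letter \$.

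An old letter acts on the old states by $\lambda'\hat\Lambda_\ell$, sends the missing mass to {\it idle}, and fixes {\it idle}. The letter \$ sends an old state $j$ to {\it win} with probability $\lambda'\eta^+_j$ and to {\it lose} with probability $\lambda'\eta^-_j$. It distributes the remaining mass, and the mass at {\it idle}, according to $\hat\alpha$. Number the states so that {\it idle} is the first and {\it win} is the last.

After a letter \$, a run that is not yet absorbed has distribution $\hat\alpha$. If the next segment is $w\$$, the run wins with probability $(\lambda')^{|w|+1}\phi^+(w)$ and loses with probability $(\lambda')^{|w|+1}\phi^-(w)$. So on every input the probability of losing is at least $f$ times that of winning, and $\val\le1/(1+f)$. Repeating one segment with $\phi^+>0$ makes the probability of winning tend to $\phi^+/(\phi^++\phi^-)$. By (\ref{ratio}), $\val=1/(1+f)=1-g/2$. This establishes the next lemma.

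\begin{lemma}\label{auto}
For every upper semicomputable $g:[0,1]^d\to[0,1]$ there is a probabilistic automaton with admissible matrices whose value is $1-g(\theta)/2$ for all $\theta\in[0,1]^d$.
\end{lemma}

\section{Possible rates of convergence}

Lemmas \ref{queue} and \ref{auto} realize every upper semicomputable function as a sharp rate. One more parameter removes the assumption of computability.

Enumerate effectively all pairs $(B_i,q_i)$, $i\ge1$, of a rational ball in $\mathbb R^d$ and a rational number in $[0,1]$. For a set $\mathcal I$ of indices put $\xi_{\mathcal I}=\sum_{i\in\mathcal I}2\cdot3^{-i}$. Take the level-$i$ intervals of the Cantor set that correspond to the $i$th digit 2, and let $O_i$ be their open $3^{-i-1}$-neighbourhood. Then $\xi_{\mathcal I}\in O_i$ if and only if $i\in\mathcal I$. The function
$$
\Gamma(\xi,\theta)=\inf\bigl(\{1\}\cup\{q_i:\xi\in O_i,\ \theta\in B_i\}\bigr)
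$$
is upper semicomputable on $[0,1]^{d+1}$, because each $O_i\times B_i$ is effectively a union of rational balls.

Given an upper semicontinuous $g:[0,1]^d\to[0,1]$, let $\mathcal I$ consist of those $i$ for which $g\le q_i$ on $B_i\cap[0,1]^d$. Then $\Gamma(\xi_{\mathcal I},\theta)=g(\theta)$ for all $\theta$. Applying Lemmas \ref{queue} and \ref{auto} to $\Gamma$, we arrive at the main result.

\begin{theorem}\label{main}
For every $d\ge1$ there is a family of queueing models, of one fixed finite capacity and indexed by $(\xi,\theta)\in[0,1]\times[0,1]^d$, with the following properties.
\begin{enumerate}
\item The intensities are affine functions of $(\xi,\theta)$ with rational coefficients. The matrix $Q_0$ is irreducible and does not depend on the parameters. Every other $Q_j$ contains only arrivals or only services.
\item For every upper semicontinuous $g:[0,1]^d\to[0,1]$ there is a $\xi$ such that
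\begin{equation}
e^{-g(\theta)T}\le\rho(T)\le2e^{-g(\theta)T},\qquad T\ge0,\quad\theta\in[0,1]^d. \label{final}
\end{equation}
In particular $\beta^*=g(\theta)$, and (\ref{bound}) holds with this exponent and $M=2$.
\end{enumerate}
If $g$ is upper semicomputable, then (\ref{final}) holds for a family with property 1 that has no parameter $\xi$.
\end{theorem}

A real upper semicontinuous function on a cube is bounded above, so rescaling $Q_0$ removes the restriction $g\le1$. For any such function, the set $\{g>0\}=\bigcup_i\{g\ge1/i\}$ is $F_\sigma$. Conversely, a union of closed sets $C_i$ is the positivity set of the upper semicontinuous function $\sup_i2^{-i}{\mathbf 1}_{C_i}$. Together with Lemma~\ref{general}, this gives a complete description.

\begin{corollary}\label{regions}
Consider finite queueing models whose intensities are real affine functions of $\theta\in[0,1]^d$. A function $g:[0,1]^d\to[0,\infty)$ is the sharp rate of such a family if and only if it is upper semicontinuous. A subset of $[0,1]^d$ is the region of robust ergodicity of such a family if and only if it is an $F_\sigma$ set.
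\end{corollary}

Next let $j(k)\le\infty$ be the number of inputs on which the $k$th Turing machine halts. Put $g=2^{-j(k)}$ on the disjoint intervals $|\theta-1/k|<1/(4k^2)$, and $g=1$ elsewhere in $[0,1]$. This function is upper semicomputable. The set $\{k:j(k)<\infty\}$ is $\Sigma^0_2$-complete \cite{Soare}, so neither it nor its complement is recursively enumerable. Moreover, for a machine that ignores its input, $g(1/k)$ is 0 if the machine halts and 1 if it does not. Since non-halting machines cannot be enumerated, Theorem~\ref{main} has the following consequence.

\begin{corollary}\label{undec}
There is a fixed family of finite queueing models, affine in $\theta\in[0,1]$ with rational coefficients, for which the following holds at rational $\theta$.
\begin{enumerate}
\item Neither the robustly ergodic members nor the other members can be enumerated by an algorithm.
\item No algorithm computes $\beta^*\in[0,1]$ with error less than $1/2$.
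\item Every correct method of proving robust ergodicity by finite, algorithmically checkable certificates fails on some member that satisfies (\ref{bound}) with $\beta=1$ and $M=2$.
\end{enumerate}
\end{corollary}

The last assertion applies, for example, to any correct test that uses finitely many rational weights for each combination of signs, or a rational piecewise-linear or polynomial Lyapunov function.

\medskip

Finally we drop the requirement (\ref{type}) and reduce the number of functions of time to three. Take an automaton from Lemma~\ref{auto}, so that $\val\ge1/2$. Add to its state a counter $\ell\in\{1,\dots,A\}$, a register that is empty or holds $\mathsf a$ or $\mathsf b$, and the last of the input symbols, which are now 1 and 2. The previous and the current symbol act together as follows:
\begin{itemize}
\item $11$ writes $\mathsf a$ into an empty register;
\item $21$ changes $\mathsf a$ to $\mathsf b$;
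\item $22$ executes the register and empties it. Executing $\mathsf a$ advances $\ell$ cyclically, and executing $\mathsf b$ applies $M_\ell$.
\end{itemize}
In all other cases only the last symbol is updated. The initial state $o$ has automaton state 1, counter 1, an empty register and last symbol 2. Merge all states with automaton state $n$ into one absorbing state $*$, and add an absorbing state $\partial$. The two symbols define stochastic matrices $K_1$ and $K_2$. Let $K_0$ send $*$ to $o$ and all other states to $\partial$. Put $Q_j=K_j-I$ for $j=0,1,2$.

A transition matrix with $c_0\equiv0$ is an average of products of $K_1$ and $K_2$. In each product the symbols determine the word that the automaton reads. Hence $G(o,*)\le\val$ for all $G\in\G$.

This bound is attained. A long period of $Q_1$ followed by a long period of $Q_2$ executes $\mathsf a$ once, with probability tending to 1. To execute $\mathsf b$ instead, insert in the middle of the first period an interval of length $\eps^{-3/2}$ with $c_1=1$ and $c_2=\eps$, and let $\eps\to0$. The number of symbols 2 in that interval is Poisson with mean $\eps^{-1/2}$, while the mean number of pairs $22$ is at most $\eps^{1/2}$. So every word can be read, and by compactness $G(o,*)=\val$ for some $G\in\G$.

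For this $G$ we have $(e^{\eps Q_0}G)(*,*)\ge e^{-\eps}(1+\eps\,\val)$. Iterating as in the proof of (\ref{lower}), and comparing with the chain started at $\partial$, we get $\rho(T)\ge e^{-(1-\val)T}$. On the other hand, (\ref{pois}) also holds with $L=1$ and $K=K_0$. From any state, the product in it avoids $\partial$ with probability at most $\val^{\nu-1}$. Hence $\rho(T)\le2e^{-(1-\val)T}$. Doubling $Q_0$ gives the bounds of Lemma~\ref{queue}, and the preceding arguments apply unchanged.

\begin{theorem}\label{threefun}
For finite models that need not be of queueing type, the bounds (\ref{final}) and Corollaries \ref{regions} and \ref{undec} hold with $m=2$, with the same affine dependence on the parameters. By Remark~\ref{two}, this is impossible with $m=1$.
\end{theorem}

\begin{remark}\rm
The capacity and the number of streams in Theorem~\ref{main} are very large, and we have not tried to reduce them. The proof uses the rejection of arriving batches at the capacity $S$, and schedules with unbounded ratios $c_j/c_0$. No claim is made about queues of infinite capacity, birth-death processes, or schedules with bounded ratios.
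\end{remark}

As an example, let $g(\theta)=1/q$ if $\theta=p/q$ in lowest terms, and $g(\theta)=0$ if $\theta$ is irrational. Each set $\{g\ge1/k\}$ is finite and can be listed, so $g$ is upper semicomputable on $[0,1]$. Theorem~\ref{main} gives an $M^X_t/M^X_t/1/S$ model, affine in $\theta$ with rational coefficients, such that for $\theta=p/q$ and every schedule
$$
\|\vp^*(t)-\vp^{**}(t)\|\le2\exp\Bigl(-\frac1q\int_0^tc_0(s)\,ds\Bigr)\|\vp^*(0)-\vp^{**}(0)\|.
$$
The exponent $1/q$ cannot be improved. For every irrational $\theta$, the same queue fails to be weakly ergodic under some schedule with $\int_0^\infty c_0=\infty$.

\end{document}
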